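\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\MVar}{MVar}
\DeclareMathOperator{\EMVar}{EMVar}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Loss}{Loss}
\DeclareMathOperator{\Res}{Res}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
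\newtheorem{remark}[definition]{Remark}

\begin{document}

\title{Bounded M-variation in almost every frame for one-dimensional hyperbolic systems with small $BV$ data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function has bounded M-variation if it is a finite sum of bounded functions that are monotone in each variable. The theory of estimatable variation neural networks (EVNNs) of Luk\'a\v{c}ov\'a-Medvi\v{d}ov\'a and Schneider assumes this property of the entropy solution, and leaves open when it holds. We consider one space dimension, and treat scalar laws with $BV$ data and arbitrary strictly hyperbolic systems with small $BV$ data. We prove that, in a frame moving with velocity $\lambda$, the solution has bounded M-variation for almost every $\lambda$, globally in time. The M-variation is at most a constant plus an integrable function of $\lambda$. This is optimal: for the Burgers equation, the sets of exceptional velocities are exactly the bounded $G_\delta$ null sets. As a consequence, in almost every frame, loss minimizing EVNNs with a fixed, sufficiently large variation threshold converge for systems with genuinely nonlinear or linearly degenerate fields, a strictly convex entropy, and small $BV$ data equal to a constant outside a compact set. The regularity theorem does not extend to two space dimensions.
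\end{abstract}

{\bf Keywords:} hyperbolic systems of conservation laws, M-variation, monotone decomposition, Glimm scheme, neural network, convergence

{\bf MSC codes:} 35L65, 35B65, 26B30, 65M12

\section{Introduction}\label{sec:intro}

Neural network solvers for the Cauchy problem
\begin{equation}\label{eq:cl}
\partial_t u+\partial_x F(u)=0,\qquad u(0,\cdot)=u_0\colon\R\to\R^N,
\end{equation}
are hard to analyze, because a small residual does not keep a network from oscillating. Luk\'a\v{c}ov\'a-Medvi\v{d}ov\'a and Schneider \cite{LS} addressed this by writing the network as a sum of subnetworks that are monotone in $t$ and in $x$. The sum of their oscillations is computable and controls the variation. They call such a network an estimatable variation neural network (EVNN), and penalize it when this sum exceeds a fixed threshold $R$. For convex scalar laws they prove that networks with vanishing loss converge to the entropy solution. They also prove that such networks exist for large $R$, provided the solution is itself a sum of bounded monotone functions. The space of these sums is called $BMV$, the space of functions of bounded M-variation.

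The method thus depends on a regularity question: do entropy solutions belong to $BMV$? This does not follow from the usual $BV$ estimates. For instance, the M-variation bounds the variation in time at a fixed position, and a shock may cross that position infinitely often. In \cite[Section 4]{LS} the authors point out that $R$ is difficult to determine. They suspect that some scalar solutions are not in $BMV$, and they do not expect solutions of systems to be in $BMV$ in general.

We show that the answer depends on the observer, and that failure is exceptional. Set
\begin{equation}\label{eq:M}
u^\lambda(t,y):=u(t,y+\lambda t),\qquad M(\lambda):=\MVar\big(u^\lambda;(0,\infty)\times\R\big),
\end{equation}
where $\MVar$ denotes the M-variation. The function $u^\lambda$ solves \eqref{eq:cl} with the flux $F(u)-\lambda u$, and computing it is equivalent to computing $u$.

\begin{theorem}[Informal]
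Let \eqref{eq:cl} be a scalar law with $BV$ data, or a strictly hyperbolic system with small $BV$ data. Then
\[
M(\lambda)\le C\TV(u_0)+h(\lambda),\qquad \int_\R h(\lambda)\dd\lambda\le C\TV(u_0)^2 .
\]
Conversely, for every integrable, lower semicontinuous $g\ge0$ with bounded support there is a solution of the Burgers equation with monotone Lipschitz data for which $M$ is comparable to $1+g$.
\end{theorem}

The precise statements are Theorems~\ref{thm:main} and~\ref{thm:converse}. The first part requires neither convexity nor genuine nonlinearity, and in the scalar case the constants are explicit. By Galilean invariance, it shows that a small $BV$ solution of the Euler equations is in $BMV$ in the original coordinates after almost any constant is added to the initial velocity. The second part shows that the exceptional velocities can nevertheless form a residual subset of an interval.

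The proof sorts the waves of the solution into those that are faster and those that are slower than the observer. Each group crosses the observer's path in one direction only, and so generates monotone functions. A correction is needed when a wave is created or changes its group. Integrated over $\lambda$, the strength of the waves that change their group is the total change of wave speeds. This quantity is bounded by the quadratic interaction estimate of Bianchini and Modena \cite{BM1,BM2}, which is the main result that we import. We carry out the argument in the Glimm scheme and move the observer with the same sampling sequence as the waves. The monotonicity is then exact on the grid.

For EVNNs, the theorem removes the regularity assumption on the solution and supplies the threshold $R$. It also yields convergence of loss minimizers for systems with genuinely nonlinear or linearly degenerate fields, a strictly convex entropy, and small $BV$ data equal to a constant outside a compact set, see Corollary~\ref{cor:evnn}. We prove no rate for the $L^1$ error, and we do not study whether an optimizer finds the minimizers.

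The paper is organized as follows. Related results are reviewed in Section~\ref{sec:related}. Section~\ref{sec:bmv} contains the facts on $BMV$ that we need. The regularity theorem is proved in Section~\ref{sec:main} and applied to EVNNs in Section~\ref{sec:evnn}. Section~\ref{sec:examples} contains the converse and two counterexamples, one with smooth data and one in two space dimensions.

\subsection{Time regularity and solution learning for conservation laws}\label{sec:related}

Bounds on the variation along space-like curves go back to Glimm \cite{Glimm}, and balances for the amount of waves between curves to Glimm and Lax \cite{GL}. For frames faster than all waves, our theorem is close to these classical estimates. The difficulty lies in the frames whose velocity is within the range of a characteristic speed.

For scalar laws with $BV$ data, Dovetta, Marconi and Spinolo \cite{DMS} proved that $F(u(\cdot,x))$ has bounded variation if $F$ is strictly convex, and that $u(\cdot,x)$ has bounded variation if $F$ is monotone. They also gave an example in which $u(\cdot,x)$ has infinite variation. This is the obstruction that we exploit in Section~\ref{sec:examples}. Characteristic boundaries for systems are studied by Ancona, Marson and Spinolo \cite{AMS}. These works concern traces in one fixed frame, whereas we need a decomposition on the whole half-plane.

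Bianchini and Modena \cite{BM1,BM2} proved their estimate in order to obtain the convergence rate of the Glimm scheme \cite{MB}. Baitenov and Modena \cite{BaM} recently derived it from a functional that is local in time. Our passage from the variation of a speed to the number of times it crosses a level is the idea of Banach's indicatrix theorem.

Error bounds for neural networks trained on entropy residuals of scalar laws are due to De Ryck, Mishra and Molinaro \cite{DMM} and, with rates for piecewise smooth solutions, to Cao, Li and Li \cite{CLL}. The convergence analysis of Oubarka et al.\ \cite{Ou} assumes a uniform bound on the total variation of the networks. For systems, \cite{LS} observes that vanishing loss gives subsequences converging to entropy admissible weak solutions, but does not show that the loss can vanish.

\section{Functions of bounded M-variation}\label{sec:bmv}

We write $|\cdot|$ for the $\ell^1$ norm, $\TV$ for the total variation in one variable, and $\osc f=\sup f-\inf f$. Let $U\subset\R^d$ be a product of open intervals. For $\mathbf s\in\{-1,1\}^d$, a function $f\colon U\to\R$ is \emph{$\mathbf s$-monotone} if $f(x)\le f(y)$ whenever $s_ix_i\le s_iy_i$ for all $i$. It is \emph{monotone} if this holds for some $\mathbf s$.

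\begin{definition}[$BMV$]
The M-variation $\MVar(f;U)$ is the infimum of $\sum_{\mathbf s}\osc f_{\mathbf s}$ over all families of bounded $\mathbf s$-monotone functions $f_{\mathbf s}$ with $f=\sum_{\mathbf s}f_{\mathbf s}$ almost everywhere in $U$. For vector valued $f$ we add the M-variations of the components. We write $f\in BMV(U)$ if $\MVar(f;U)<\infty$.
\end{definition}

This is the quantity introduced in \cite{LS}, minimized over the representatives of $f$. It is a seminorm that vanishes on constants. On a line parallel to an axis, a monotone function $g$ has variation at most $\osc g$. Hence
\begin{equation}\label{eq:cube}
|Dg|(K)\le d\,r^{d-1}\osc g\qquad\text{for every open axis-parallel cube $K\subset U$ of side $r$.}
\end{equation}
For the same reason, if $z_0,\dots,z_m\in U$ lie in this order on a line parallel to an axis, then
\begin{equation}\label{eq:line}
\sum_{l=1}^m|f(z_l+\zeta)-f(z_{l-1}+\zeta)|\le\MVar(f;U)\qquad\text{for almost every small }\zeta\in\R^d.
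\end{equation}

\begin{lemma}\label{lem:lsc}
Let $(f_n)$ be bounded in $L^\infty(U)$ with $\liminf_n\MVar(f_n;U)=B<\infty$. Then a subsequence converges almost everywhere to a function $f$ with $\MVar(f;U)\le B$. Moreover, the infimum defining a finite M-variation is attained.
\end{lemma}

\begin{proof}
It suffices to treat scalar functions. Along a subsequence, choose decompositions whose total oscillation tends to $B$. After moving constants between the summands, all of them are uniformly bounded. By \eqref{eq:cube} and compactness in $BV_{\rm loc}$, we may assume that they converge on a set $U'$ of full measure. The limit $g$ of the $\mathbf s$-monotone summands is $\mathbf s$-monotone on $U'$. It extends to $U$, with the same oscillation, by
\[
x\mapsto\sup\big(\{g(y):y\in U',\ s_iy_i\le s_ix_i\text{ for all }i\}\cup\{\textstyle\inf_{U'}g\}\big).
\]
The oscillations of these limits add up to at most $B$. A constant sequence gives the last claim.
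\end{proof}

\subsection{Transport in one direction}

The next lemma produces all monotone decompositions in Section~\ref{sec:main}. Given $\eps>0$, we identify an array $(A_{i,m})_{i\ge0,\,m\in\Z}$ with the function that equals $A_{i,m}$ on $[i\eps,(i+1)\eps)\times[m\eps,(m+1)\eps)$.

\begin{lemma}\label{lem:oneway}
Let $a_{i,m}\ge0$ be masses at the sites $m\in\Z$. For $i\ge1$, let $(\tilde a_{i,m})_m$ arise from $(a_{i-1,m})_m$ by moving some of the mass to other sites. Assume that either all moves at all steps go to the right, or all go to the left. Then $A_{i,m}:=\sum_{l\le m}a_{i,l}$ satisfies
\[
\MVar\big(A;(0,\infty)\times\R\big)\le 2G,\qquad G:=\sum_m a_{0,m}+\sum_{i\ge1}\sum_m(a_{i,m}-\tilde a_{i,m})^+,
\]
whenever $G$ is finite.
\end{lemma}

\begin{proof}
The sequence $c_i:=\sum_{j>i}\sum_m(a_{j,m}-\tilde a_{j,m})^+$ is nonincreasing with values in $[0,G]$.

If mass moves to the right, then $\sum_{l\le m}\tilde a_{i,l}\le A_{i-1,m}$, and so $A_{i,m}\le A_{i-1,m}+c_{i-1}-c_i$. Thus $A_{i,m}+c_i$ is nonincreasing in $i$, nondecreasing in $m$, and has values in $[0,G]$. We write $A=(A+c)-c$.

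If mass moves to the left, the same argument applies to $B_{i,m}:=\sum_{l>m}a_{i,l}$, including $m=-\infty$. Thus $B_{i,m}+c_i$ is nonincreasing in both indices and has values in $[0,G]$. We write $A_{i,m}=(B_{i,-\infty}+c_i)-(B_{i,m}+c_i)$.
\end{proof}

\section{The M-variation of entropy solutions}\label{sec:main}

Let $u_0$ be right continuous with $V:=\TV(u_0)<\infty$, and put $u^*:=u_0(-\infty)$. We assume one of the following.
\begin{itemize}
\item[(H1)] $N=1$ and $F\in C^2(\R)$.
\item[(H2)] $F$ is smooth near $u^*$, the matrix $DF(u^*)$ has $N$ distinct real eigenvalues, and $V\le\delta$ for a sufficiently small $\delta=\delta(F,u^*)>0$.
\end{itemize}
The entropy solution $u$ is the Kruzhkov solution under (H1), and the vanishing viscosity solution of Bianchini and Bressan \cite{BB} under (H2). In this section, constants depend only on $F$, on $u^*$ and, under (H1), on $\|u_0\|_\infty$.

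\begin{theorem}[Bounded M-variation in almost every frame]\label{thm:main}
Assume (H1) or (H2), and let $M$ be given by \eqref{eq:M}. There is a measurable $h\colon\R\to[0,\infty]$ such that
\begin{equation}\label{eq:main}
M(\lambda)\le C_1V+h(\lambda)\quad\text{for all }\lambda\in\R,\qquad\int_\R h\dd\lambda\le C_2V^2,
\end{equation}
and $h(\lambda)=0$ if the distance from $\lambda$ to the spectrum of $DF(u^*)$ exceeds $C_3V$. Under (H1) one can take $C_1=2$, $C_2=9\|F''\|$ and $C_3=\|F''\|$, where $\|F''\|$ is the maximum of $|F''|$ on $[\inf u_0,\sup u_0]$. Moreover, for every $\lambda\in\R$,
\begin{equation}\label{eq:flux}
\MVar\big(F(u^\lambda)-\lambda u^\lambda;(0,\infty)\times\R\big)\le C(1+|\lambda|)(V+V^2).
\end{equation}
\end{theorem}

Replacing $F(u)$ by $(F(u)+cu)/\kappa$ with $\kappa>0$ replaces $\lambda$ by $(\lambda+c)/\kappa$ and rescales the time in $u^\lambda$. This affects neither the claims nor the explicit constants. We therefore assume in the proof that all characteristic speeds lie in $(0,1)$.

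\subsection{The Glimm scheme}

We recall the Riemann solver of \cite{BB,Bi}, in the form used in \cite{BM2}. Let $\mu_1<\dots<\mu_N$ be the eigenvalues of $DF$, and let $I(s)$ be the closed interval with endpoints $0$ and $s$. For each $k$ there are bounded Lipschitz maps $\tilde r_k(u,v,\sigma)\in\R^N$ and $\tilde\mu_k(u,v,\sigma)\in\R$, defined near $(u^*,0,\mu_k(u^*))$, with $\tilde\mu_k(u,0,\sigma)=\mu_k(u)$. Under (H1) we take $\tilde r_1=1$ and $\tilde\mu_1=F'(u)$.

The Riemann problem $(u^L,u^R)$ is solved by strengths $s_1,\dots,s_N\in\R$ and curves $(u_k,v_k,\sigma_k)$ on $I(s_k)$. The curves $u_1,\dots,u_N$, each run from $\tau=0$ to $\tau=s_k$, form a path from $u^L$ to $u^R$, and
\begin{equation}\label{eq:ode}
\dot u_k=\tilde r_k(u_k,v_k,\sigma_k),\qquad \dot v_k=\tilde\mu_k(u_k,v_k,\sigma_k)-\sigma_k,\qquad v_k(0)=v_k(s_k)=0 .
\end{equation}
Here $\sigma_k$ is the derivative of the convex envelope (the concave envelope if $s_k<0$) of $\tau\mapsto\int_0^\tau\tilde\mu_k$ on $I(s_k)$. We call $(k,\tau)$ a \emph{wave}. It has the speed $\sigma_k(\tau)$ and the vector $p_k(\tau):=\sgn(s_k)\dot u_k(\tau)$. If $\omega(x/t)$ is the solution of the Riemann problem, then $\omega'$ is the sum of the images of the measures $p_k\dd\tau$ under $\sigma_k$. Since $F(\omega)'=\xi\omega'$ with $\xi=x/t$, we have
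\begin{equation}\label{eq:jump}
u^R-u^L=\sum_k\int_{I(s_k)}p_k\dd\tau,\qquad F(u^R)-F(u^L)=\sum_k\int_{I(s_k)}\sigma_kp_k\dd\tau .
\end{equation}

Fix $\eps>0$ and a sampling sequence $(\vartheta_i)_{i\ge1}$ in $[0,1]$. Set $U_{0,m}:=u_0(m\eps)$. The \emph{node} $(i,m)$ carries the waves of the Riemann problem $(U_{i,m-1},U_{i,m})$, and $U_{i+1,m}$ is the value of its right continuous solution at the speed $\vartheta_{i+1}$. At a node $(i,m)$ with $i\ge1$, put
\[
u^L=U_{i,m-1},\qquad u^M=U_{i-1,m-1},\qquad u^R=U_{i,m}.
\]
Then $(u^L,u^M)$ is solved by the waves of the node $(i-1,m-1)$ with speed greater than $\vartheta_i$, and $(u^M,u^R)$ by the waves of the node $(i-1,m)$ with speed at most $\vartheta_i$. In other words, at step $i$ a wave advances by one site if $\sigma>\vartheta_i$, and stays otherwise. We call these two sets of waves \emph{incoming} and mark them with one and two primes, respectively. The waves of $(u^L,u^R)$ are \emph{outgoing}.

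We parametrize the second incoming curve of the family $k$ on $s_k'+I(s_k'')$ and define
\[
J_k:=I(s_k)\cap I(s_k'+s_k''),\qquad J_k':=J_k\cap I(s_k'),\qquad J_k'':=J_k\cap\big(s_k'+I(s_k'')\big).
\]
Up to endpoints, $J_k$ is the disjoint union of the intervals $J_k'$ and $J_k''$. If $J_k'$ has positive length, then $s_k'$ has the sign of $s_k$, and likewise for $J_k''$ and $s_k''$. Let $(\hat p_k,\hat\sigma_k)$ equal $(p_k',\sigma_k')$ on $J_k'$ and $(p_k'',\sigma_k'')$ on $J_k''$. In this way every $\tau\in J_k$ matches an outgoing wave with an incoming one. To the node we attach the numbers
\begin{align*}
\cA&:=\sum_{l<k}|s_k'||s_l''|+\sum_k\big(|s_k'|+|s_k''|-|s_k'+s_k''|\big)+\sum_k|s_k-s_k'-s_k''|,\\
\Delta&:=\sum_k\int_{J_k}|\sigma_k-\hat\sigma_k|\dd\tau,\qquad\cE:=\cA+\Delta .
\end{align*}
The unmatched incoming and outgoing waves have total length equal to the last two sums in $\cA$.

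We use the following known results. Sums over nodes extend over all $i\ge1$ and $m\in\Z$.

\begin{theorem}[Known estimates]\label{thm:known}
Assume (H1) or (H2).
\begin{enumerate}[(a)]
\item For every $\eps$ and every sampling sequence, the scheme is defined for all $i$. At each step the absolute strengths add up to at most $CV$, and $\sum_{\rm nodes}\cA\le CV$.
\item For every $\eps$ and every sampling sequence, $\sum_{\rm nodes}\Delta\le CV^2$. Under (H1) one can take $C=(3+2\log2)\|F''\|$.
\item There are an equidistributed sampling sequence and a sequence $\eps\to0$ along which the step functions $(U_{i,m})$ converge to $u$ in $L^1_{\rm loc}$.
\end{enumerate}
\end{theorem}

Under (H2), part (a) is Glimm's estimate in the general form due to Bianchini \cite{Bi}, part (b) is the main theorem of \cite{BM2}, and part (c) is contained in \cite{MB}. Under (H1), part (a) is the decay of the total variation and part (b) is \cite[Theorem 1]{BM1}. Part (c) then holds because almost every sampling sequence is equidistributed and gives convergence along a subsequence \cite{Glimm,Lu}.

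By (a), $|u_k-u^*|+|v_k|\le CV$ on all curves. Hence every wave of the family $k$ satisfies
\begin{equation}\label{eq:range}
|\sigma_k-\mu_k(u^*)|\le C_3V .
\end{equation}
Under (H1) this holds with $C_3=\|F''\|$.

\subsection{Change of the wave vectors}

Theorem~\ref{thm:known} controls strengths and speeds. To decompose the components of $u$, we also have to control the vectors $p_k$.

\begin{lemma}\label{lem:vectors}
At every node with $i\ge1$, $\ \sum_k\int_{J_k}|p_k-\hat p_k|\dd\tau\le C\cE$.
\end{lemma}

\begin{proof}
Under (H1) the left-hand side vanishes. Under (H2) we use induction on $k$. Assume the bound for the families $l<k$. As the unmatched waves have length at most $\cA$, the integrals over the full parameter intervals satisfy $\int p_l=\int p_l'+\int p_l''+O(\cE)$ for $l<k$. With $W:=\sum_{l<k}\int p_l''$, the initial points of the three curves of the family $k$ therefore satisfy
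\begin{equation}\label{eq:start}
u_k(0)=u_k'(0)+W+O(\cE),\qquad u_k''(s_k')=u^M+W,\qquad |W|\le C\sum_{l<k}|s_l''| .
\end{equation}
Write $z=(u_k,v_k)$, and similarly $z'$ and $z''$. By \eqref{eq:ode}, these curves solve the same Lipschitz differential equation, with the speeds as controls. Let $(J,\hat z)$ be $(J_k',z')$ or $(J_k'',z'')$, and let $\tau_0\in J$. Gronwall's inequality gives $\sup_J|z-\hat z|\le C|z(\tau_0)-\hat z(\tau_0)|+C\Delta$. Inserting this into the equation, we get
\begin{equation}\label{eq:gronwall}
\int_J\Big|\frac{\mathrm d}{\mathrm d\tau}(z-\hat z)\Big|\dd\tau\le C|J|\,|z(\tau_0)-\hat z(\tau_0)|+C\Delta .
\end{equation}

On $J_k'$ we take $\tau_0=0$. By \eqref{eq:start}, the right-hand side of \eqref{eq:gronwall} is at most $C|s_k'|\sum_{l<k}|s_l''|+C\cE\le C\cE$.

Now let $J_k''$ have positive length, and let $\tau_0$ be its endpoint closest to $0$. We claim that
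\begin{equation}\label{eq:second}
z(\tau_0)=\big(u_k'(s_k')+W,\,0\big)+O(\cE),\qquad z''(\tau_0)=\big(u^M+W,\,0\big)+O(\cE).
\end{equation}
If $s_k's_k''\ge0$, then $\tau_0=s_k'$ and $J_k'=I(s_k')$. The bound just proved gives $z(\tau_0)-z(0)=z'(s_k')-z'(0)+O(\cE)$, and \eqref{eq:second} follows from \eqref{eq:start}. If $s_k's_k''<0$, then $\tau_0=0$ and $|s_k'|<|s_k''|$, so that $2|s_k'|\le\cA$. The curves $z'$ and $z''$ then move by $O(\cA)$ between $0$ and $s_k'$, and \eqref{eq:second} follows from \eqref{eq:start} again.

Since $|u_k'(s_k')-u^M|\le C\sum_{l>k}|s_l'|$, the right-hand side of \eqref{eq:gronwall} on $J_k''$ is at most $C|s_k''|\sum_{l>k}|s_l'|+C\cE\le C\cE$. Matched waves have strengths of the same sign, so the two bounds give $\int_{J_k}|p_k-\hat p_k|\le C\cE$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We use the sampling sequence and the sequence $\eps\to0$ of Theorem~\ref{thm:known}(c). They do not depend on $\lambda$. Fix $\lambda\in\R$. We call a wave \emph{fast} if $\sigma>\lambda$ and \emph{slow} otherwise.

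\medskip\noindent\emph{Step 1: The observer.} Define
\[
X_i:=\#\{1\le l\le i:\vartheta_l\le\lambda\}\quad\text{if }\lambda\in[0,1],\qquad X_i:=\lfloor\lambda i\rfloor\quad\text{otherwise.}
\]
By equidistribution, $X_i/i\to\lambda$. Hence $\eps X_{\lfloor t/\eps\rfloor}\to\lambda t$ locally uniformly, and the step functions $w_\eps:=(U_{i,m+X_i})_{i,m}$ converge to $u^\lambda$ in $L^1_{\rm loc}$.

Relative to $X_i$, \emph{fast waves never move to the left and slow waves never move to the right}. Indeed, let $\lambda\in[0,1]$. If the observer advances at step $i$, then $\vartheta_i\le\lambda$, so every fast wave advances. If a slow wave advances, then $\vartheta_i<\sigma\le\lambda$, so the observer advances. For $\lambda<0$ all waves are fast and $X_i-X_{i-1}\le0$. For $\lambda>1$ all waves are slow and $X_i-X_{i-1}\ge1$.

\medskip\noindent\emph{Step 2: The decomposition.} Consider the $4N$ nonnegative weights
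\begin{equation}\label{eq:weights}
\Phi(p,\sigma)=\phi(p)\chi(\sigma),\qquad\phi(p)=(\pm p^j)^+,\quad j=1,\dots,N,\qquad\chi\in\{\ind{\sigma>\lambda},\ \ind{\sigma\le\lambda}\},
\end{equation}
where $p^j$ is the $j$-th component of $p$. Let $a^\Phi_{i,m}$ be the integral of $\Phi$ over the waves carried by the node $(i,m+X_i)$. For $i\ge1$, let $\tilde a^\Phi_{i,m}$ be its integral over the incoming waves of that node. Each weight sees only fast waves or only slow waves. By Step~1, Lemma~\ref{lem:oneway} applies to each of them, and we denote the resulting quantities by $A^\Phi$ and $G^\Phi$.

By \eqref{eq:jump}, the $j$-th component of $w_\eps-u^*$ is a sum, with signs $\pm1$, of the four arrays $A^\Phi$ that belong to the index $j$. Therefore
\begin{equation}\label{eq:sumG}
\MVar(w_\eps)\le2\sum_\Phi G^\Phi .
\end{equation}

\medskip\noindent\emph{Step 3: The gain at a node.} The initial masses add up to the integral of $|p|$ over the waves at step $0$. This is at most $CV$, and at most $V$ under (H1). At a later node, the unmatched outgoing waves contribute at most $C\cA$ to $a^\Phi-\tilde a^\Phi$, and the unmatched incoming waves contribute a nonpositive amount. For matched waves,
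\[
\Phi(p,\sigma)-\Phi(\hat p,\hat\sigma)=\phi(p)\big(\chi(\sigma)-\chi(\hat\sigma)\big)+\big(\phi(p)-\phi(\hat p)\big)\chi(\hat\sigma).
\]
We take positive parts, sum over the weights and apply Lemma~\ref{lem:vectors}. This yields
\begin{equation}\label{eq:gain}
\sum_\Phi(a^\Phi-\tilde a^\Phi)^+\le C\cE+\sum_k\int_{J_k}|p_k|\,\big|\ind{\sigma_k>\lambda}-\ind{\hat\sigma_k>\lambda}\big|\dd\tau .
\end{equation}
Under (H1) all outgoing waves are matched and $p=\hat p=\pm1$, so the term $C\cE$ is absent. Under (H2) we have $\sum_{\rm nodes}\cE\le CV$ by Theorem~\ref{thm:known}. From \eqref{eq:sumG} and \eqref{eq:gain} we obtain
\begin{equation}\label{eq:discrete}
\MVar(w_\eps)\le C_1V+h_\eps(\lambda),\qquad h_\eps(\lambda):=2\sum_{\rm nodes}\sum_k\int_{J_k}|p_k|\,\big|\ind{\sigma_k>\lambda}-\ind{\hat\sigma_k>\lambda}\big|\dd\tau,
\end{equation}
with $C_1=2$ under (H1).

\medskip\noindent\emph{Step 4: Integration over the frames.} The waves do not depend on $\lambda$, and $\int_\R|\ind{\sigma>\lambda}-\ind{\hat\sigma>\lambda}|\dd\lambda=|\sigma-\hat\sigma|$. By Tonelli's theorem and Theorem~\ref{thm:known}(b),
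\[
\int_\R h_\eps\dd\lambda\le2\sup|p|\sum_{\rm nodes}\Delta\le C_2V^2 .
\]
Under (H1) we can take $C_2=9\|F''\|$, since $2(3+2\log2)<9$. By \eqref{eq:range}, $h_\eps(\lambda)=0$ if $|\lambda-\mu_k(u^*)|>C_3V$ for all $k$. Put $h:=\liminf_{\eps\to0}h_\eps$. Then \eqref{eq:main} follows from \eqref{eq:discrete}, Lemma~\ref{lem:lsc} and Fatou's lemma.

\medskip\noindent\emph{Step 5: The flux.} In \eqref{eq:weights}, take instead $\chi(\sigma)=(\sigma-\lambda)^+$ and $\chi(\sigma)=(\lambda-\sigma)^+$. These weights again see only fast or only slow waves. By \eqref{eq:jump}, the arrays $A^\Phi$ now decompose $F(w_\eps)-\lambda w_\eps$ up to a constant. The functions $\chi$ are $1$-Lipschitz and bounded by $1+|\lambda|$ on $[0,1]$. So the initial mass is at most $C(1+|\lambda|)V$, and the gain at a node is at most $C(1+|\lambda|)\cE$. Summing and using Lemma~\ref{lem:lsc} gives \eqref{eq:flux}. \qed

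\begin{corollary}\label{cor:exceptional}
Under (H1) or (H2), the function $M$ is lower semicontinuous, and $\{\lambda:M(\lambda)=\infty\}$ is a bounded $G_\delta$ set of measure zero.
\end{corollary}

\begin{proof}
The map $\lambda\mapsto u^\lambda$ is continuous into $L^1_{\rm loc}$. By Lemma~\ref{lem:lsc}, the sets $\{M>a\}$ are open. The rest follows from Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
Let $u=(\varrho,m,E)$ solve the Euler equations, with data satisfying (H2). Adding a constant $c$ to the initial velocity gives the solution $(\varrho,\,m+c\varrho,\,E+cm+c^2\varrho/2)(t,x-ct)$. It is a linear image of $u^{-c}$, and so it belongs to $BMV$ in the coordinates $(t,x)$ for almost every $c$. In the same way, the solution of the Burgers equation with $BV$ data $u_0+c$ is in $BMV$ for almost every $c$. By the finite speed of propagation, the scalar results also apply on bounded rectangles to periodic data of locally bounded variation.
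\end{remark}

\begin{remark}
Any two distinct frames suffice, even if both are exceptional. Indeed, $(\lambda_2-\lambda_1)u$ is the difference of $F(u)-\lambda_1u$ and $F(u)-\lambda_2u$. By \eqref{eq:flux}, each of these has bounded M-variation in its own frame.
\end{remark}

\section{Application to estimatable variation neural networks}\label{sec:evnn}

Fix a bounded, continuous, nondecreasing and nonconstant activation function $\rho$. As in architecture (A) of \cite{LS}, a \emph{subnetwork} is a feedforward network with nonnegative weights and input $(\pm t,\pm y)$, for a fixed choice of signs. It is a monotone function. An EVNN is a map $\eta\colon\R^2\to\R^N$ whose components are finite sums of subnetworks. Its estimated M-variation $\EMVar(\eta;H)$ on a rectangle $H$ is the sum of the oscillations of all subnetworks on $H$. It is computed from their values at the corners.

In this section we make the following assumption.
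\begin{itemize}
\item[(H3)] Either (H1) holds and $F''>0$, or (H2) holds and every field is genuinely nonlinear or linearly degenerate. There is a $C^2$ entropy $S$ with $D^2S>0$ and entropy flux $Q$. The function $u_0-u^*$ has compact support.
\end{itemize}
Fix $T>0$. There is a number $R_0\ge\sup_t\TV(u(t,\cdot))$ with the following uniqueness property.
\begin{itemize}
\item[(U)] Let $w$ be a weak solution of \eqref{eq:cl} on $[0,T)\times\R$ that equals $u^*$ for large $|x|$. If $\partial_tS(w)+\partial_xQ(w)\le0$ in $(0,T)\times\R$ and $\TV(w(t,\cdot))\le R_0$ for almost every $t$, then $w=u$.
\end{itemize}
Indeed, by the equation such a $w$ has a representative that is Lipschitz in time with respect to the $L^1$ distance, and this representative obeys the variation bound for all $t$. In the scalar case (U) holds with $R_0=V$ by \cite{DOW}. For systems it is the theorem of Bressan and Guerra \cite[Theorem 1.1]{BG}: an entropy admissible weak solution with values in the domain of the semigroup is a semigroup trajectory. In that case $R_0$ is a small constant depending only on the system, and we decrease $\delta$ accordingly. For systems we also extend $F,S,Q$ from $\{|u-u^*|\le R_0\}$ to Lipschitz functions on $\R^N$.

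Fix $\lambda\in\R$ and a threshold $R>0$. Put $F_\lambda(u):=F(u)-\lambda u$ and $Q_\lambda:=Q-\lambda S$. Choose $L>1$ such that $u^\lambda=u^*$ for $t\le T$ and $|y|\ge L-1$, and let $H:=[0,T]\times[-L,L]$. From now on, constants may depend on all these data, but not on $n$.

Divide $H$ into $n\times n$ equal cells $K$. Let $I_e$ be the composite trapezoidal rule with $n$ equal subintervals on a cell edge $e$, extended additively to unions of edges. Define the discrete cell balance
\[
B_K[f,g]:=I_{\rm top}[f]-I_{\rm bottom}[f]+I_{\rm right}[g]-I_{\rm left}[g],
\]
where top and bottom refer to the later and the earlier time. For $\eta\colon H\to\R^N$, let $\bar\eta$ be equal on each cell to the value of $\eta$ at the bottom left corner, and equal to $u^*$ for $|y|>L$. We use the loss
\begin{align*}
\Loss_n(\eta)&:=\Res_n(\eta)+\Big(\sup_t\TV(\bar\eta(t,\cdot))-R_0\Big)^++\big(\EMVar(\eta;H)-R\big)^+,\\
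\Res_n(\eta)&:=\sum_K\big|B_K[\eta,F_\lambda(\eta)]\big|+\sum_K\big(B_K[S(\eta),Q_\lambda(\eta)]\big)^+
+I_{\{t=0\}}\big[|\eta-u_0|\big]+I_{\{|y|=L\}}\big[|\eta-u^*|\big].
\end{align*}
This is a version of the finite volume loss of \cite{LS}. The added middle term of $\Loss_n$ keeps the limit in the uniqueness class (U). Evaluating the loss takes $O(n^3)$ evaluations of the network.

\begin{lemma}\label{lem:quad}
Let the components of $\eta\colon H\to\R^N$ be sums of monotone functions at every point of $H$. Assume that $\sup|\eta|$ and the sum of the oscillations are at most $B$. Then replacing all quadratures by exact integrals changes $\Res_n(\eta)$ by at most $C_B/n$, and $\|\eta-\bar\eta\|_{L^1(H)}\le C_B/n$.
\end{lemma}

\begin{proof}
On each of the $2(n+1)$ grid lines, every integrand has variation at most $C_B$, and the quadrature points have spacing $O(n^{-2})$. So the absolute errors on the edges of one line add up to at most $C_Bn^{-2}$. Each edge is used a bounded number of times. For the second claim, let $(t_K,y_K)$ be the bottom left corner of the cell containing $(t,y)$. Both $|\eta(t,y)-\eta(t_K,y)|$ and $|\eta(t_K,y)-\eta(t_K,y_K)|$ have integral at most $C_B/n$, by the variation bound on lines.
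\end{proof}

\subsection{Convergence of minimizers}

The next proof follows the compactness argument of \cite{LS} and concludes with (U).

\begin{theorem}[Convergence]\label{thm:conv}
Assume (H3). If EVNNs $\eta_n$ satisfy $\Loss_n(\eta_n)\to0$, then $\eta_n\to u^\lambda$ in $L^1(H)$ and $\MVar(u^\lambda;H^\circ)\le R$.
\end{theorem}

\begin{proof}
We have $\EMVar(\eta_n;H)\le R+o(1)$. Together with the boundary term of the loss, this bounds $\eta_n$ uniformly. By Lemma~\ref{lem:lsc}, every subsequence has a further subsequence converging in $L^1(H)$ to some $w$ with $\MVar(w;H^\circ)\le R$. Extend $w$ by $u^*$ for $|y|>L$. By Lemma~\ref{lem:quad}, $\bar\eta_n$ also converges to $w$. Hence $\TV(w(t,\cdot))\le R_0$ for almost every $t$.

The measures
\[
\nu_n:=\partial_t\eta_n+\partial_yF_\lambda(\eta_n),\qquad\nu_n^S:=\partial_tS(\eta_n)+\partial_yQ_\lambda(\eta_n)
\]
have uniformly bounded mass in $H^\circ$. Since $\eta_n$ is continuous, they do not charge the grid lines, and their values on a cell are the exact cell balances. Lemma~\ref{lem:quad} gives $\sum_K|\nu_n(K)|\to0$ and $\sum_K(\nu_n^S(K))^+\to0$. It also gives $\eta_n(0,\cdot)\to u_0$ and $\eta_n(\cdot,\pm L)\to u^*$ in $L^1$.

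A function $\varphi\in C_c^1([0,T)\times\R)$ is constant on each cell up to $O(1/n)$. Therefore $\int_{H^\circ}\varphi\dd\nu_n\to0$, and $\limsup_n\int_{H^\circ}\varphi\dd\nu_n^S\le0$ if $\varphi\ge0$. We integrate by parts and pass to the limit. The terms on $|y|=L$ converge to the fluxes of the constant state $u^*$. Thus $w$ is a weak solution on $[0,T)\times\R$ with flux $F_\lambda$ and data $u_0$, and it satisfies the entropy inequality. By (U), $w(t,x-\lambda t)=u(t,x)$. As the limit is unique, the whole sequence converges.
\end{proof}

\subsection{Existence of a minimizing sequence}

Two hidden layers suffice to approximate monotone functions of two variables, see Daniels and Velikova \cite{DV}. We need a version with explicit size and oscillation.

\begin{lemma}\label{lem:net}
Let $f$ be monotone on a uniform grid of $(m+1)\times(m+1)$ points. There is a subnetwork $\eta$ with two hidden layers, of widths $2m$ and $m$, such that $\osc\eta\le\osc f$ and $|\eta-f|\le2\osc(f)/m$ at all grid points.
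\end{lemma}

\begin{proof}
After affine changes we may assume that the grid is $\{0,\dots,m\}^2$, that $f$ is nondecreasing in both variables, and that $\rho$ has the limits $0$ and $1$. For $l=1,\dots,m$, the set $E_l:=\{f\ge f(0,0)+l\osc(f)/m\}$ has the form $\{(a,b):b\ge\beta_l(a)\}$ with a nonincreasing function $\beta_l$ taking values in $\{0,\dots,m+1\}$. For $\kappa>0$ put
\begin{align*}
g_l(t,y)&:=\tfrac12-\beta_l(0)+\sum_{a=1}^m\big(\beta_l(a-1)-\beta_l(a)\big)\rho\big(\kappa(t-a+\tfrac12)\big)+\sum_{b=1}^m\rho\big(\kappa(y-b+\tfrac12)\big),\\
\eta&:=f(0,0)+\frac{\osc f}{m}\sum_{l=1}^m\rho(\kappa g_l).
\end{align*}
All weights are nonnegative, and $\osc\eta\le\osc f$. As $\kappa\to\infty$, we have $g_l(a,b)\to b-\beta_l(a)+\frac12$, and so $\rho(\kappa g_l)\to\ind{E_l}$ on the grid. The limit of $\eta$ differs from $f$ by at most $\osc(f)/m$. We take $\kappa$ large.
\end{proof}

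Let $\mathcal N_n$ be the set of EVNNs with two hidden layers and at most $12Nn^2$ hidden neurons in total.

\begin{theorem}[Existence of a minimizing sequence]\label{thm:exist}
Assume (H3) and $\MVar(u^\lambda;H^\circ)\le R$. Then $\inf_{\mathcal N_n}\Loss_n\le C/n$ for all large $n$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:lsc}, $u^\lambda$ has a representative $w$ on $H^\circ$ that is built from $4N$ monotone functions with total oscillation at most $R$. Let $n>2L$ and $\theta=1-1/n$. For $0<\alpha<T/n$ and $|\beta|<L/n$, the function
\[
w_n(t,y):=w(\alpha+\theta t,\ \beta+\theta y)
\]
is defined on all of $H$. It is a weak solution with flux $F_\lambda$ and satisfies the entropy inequality.

As a function of $(\alpha,\beta)$, an exact cell balance of $w_n$ is a positive multiple of the convolution of $\partial_tw+\partial_yF_\lambda(w)$ with the indicator function of a rectangle. The same holds for the entropy. So for almost every $(\alpha,\beta)$, all exact balances vanish and all exact entropy balances are nonpositive. By Fubini's theorem, almost every $(\alpha,\beta)$ also gives $w_n(\cdot,\pm L)=u^*$ almost everywhere, $\sup_t\TV(\bar w_n(t,\cdot))\le R_0$, and
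\[
\|w_n(0,\cdot)-u_0\|_{L^1(-L,L)}\le C/n .
\]
For the last bound we used that $u$ is Lipschitz in time for the $L^1$ distance and that $u_0$ has bounded variation. Fix such a pair $(\alpha,\beta)$. Lemma~\ref{lem:quad} gives $\Res_n(w_n)\le C/n$.

All quadrature points lie on a uniform grid with $m=n^2$ subdivisions in each direction. We apply Lemma~\ref{lem:net} to the $4N$ monotone summands of $w_n$. This gives $\eta_n\in\mathcal N_n$ with $\EMVar(\eta_n;H)\le R$ and $|\eta_n-w_n|\le2Rn^{-2}$ at all quadrature points. The edges have total length $O(n)$, and $\bar\eta_n(t,\cdot)$ has at most $n+1$ jumps. Replacing $w_n$ by $\eta_n$ therefore changes the first two terms of $\Loss_n$ by $O(1/n)$.
\end{proof}

\begin{corollary}\label{cor:evnn}
Assume (H3), and let $\eta_n\in\mathcal N_n$ satisfy $\Loss_n(\eta_n)\le\inf_{\mathcal N_n}\Loss_n+o(1)$. Then $\Loss_n(\eta_n)\to0$ if and only if $\MVar(u^\lambda;H^\circ)\le R$, and in that case $\eta_n\to u^\lambda$ in $L^1(H)$. With the constants of Theorem~\ref{thm:main}, this holds
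\begin{enumerate}[(i)]
\item for almost every $\lambda$, if $R$ is large enough depending on $\lambda$ and $u_0$;
\item for all $\lambda$ outside a set of measure at most $C_2V^2/(R-C_1V)$, if $R>C_1V$;
\item for every $\lambda$ at distance more than $C_3V$ from the spectrum of $DF(u^*)$, if $R\ge C_1V$.
\end{enumerate}
\end{corollary}

\begin{proof}
The equivalence and the convergence are Theorems~\ref{thm:conv} and~\ref{thm:exist}. Since $\MVar(u^\lambda;H^\circ)\le M(\lambda)$, the three cases follow from Theorem~\ref{thm:main} and Chebyshev's inequality.
\end{proof}

In case (iii), both $\lambda$ and $R$ are chosen from the flux and the data alone. For a convex scalar law, $R=2\TV(u_0)$ is enough.

\section{Examples for the Burgers equation}\label{sec:examples}

In this section $F(u)=u^2/2$.

\subsection{A moving shock with prescribed M-variation}

By Theorem~\ref{thm:main} and Corollary~\ref{cor:exceptional}, $(M-C_1V)^+$ is lower semicontinuous, integrable and of bounded support. Up to multiplicative constants, there is no other restriction on $M$.

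\begin{theorem}[Converse]\label{thm:converse}
Let $g\colon\R\to[0,\infty]$ be lower semicontinuous and integrable, with bounded support. There is a bounded, nonincreasing, Lipschitz function $u_0$ such that the entropy solution of the Burgers equation satisfies
\[
\tfrac12\big(1+g(\lambda)\big)\le M(\lambda)\le C\big(1+g(\lambda)\big)\qquad\text{for all }\lambda\in\R,
\]
where $C$ depends on $g$. In particular, a set is the set $\{M=\infty\}$ of some Burgers solution with $BV$ data if and only if it is a bounded $G_\delta$ set of measure zero.
\end{theorem}

\begin{proof}
\emph{Step 1: A covering.} By the Whitney decomposition, a bounded open subset of $\R$ is a countable union of intervals $[c-r,c+r]$ whose doubles $[c-2r,c+2r]$ lie in the set and overlap at most $K_0$ times. Here $K_0$ is an absolute constant. Apply this to $\{g>2^j\}$ for each $j\ge0$, and give these intervals the weight $2^j$. We obtain centers $c_\alpha$, radii $r_\alpha$ and weights $n_\alpha$ such that
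\begin{equation}\label{eq:cover}
\sum_{|\lambda-c_\alpha|\le2r_\alpha}n_\alpha\le2K_0\,g(\lambda),\qquad\text{and}\qquad\sup_{|\lambda-c_\alpha|\le r_\alpha}2n_\alpha\ge g(\lambda)\quad\text{if }g(\lambda)>1 .
\end{equation}
Integrating the first bound shows that $\sum_\alpha n_\alpha r_\alpha<\infty$.

\medskip\noindent\emph{Step 2: The shock curve.} Choose disjoint open intervals $T_\alpha\subset(1,2)$ and a continuous nondecreasing function $b$ on $[1,\infty)$, constant on $[2,\infty)$, with $b=c_\alpha$ on $T_\alpha$. For example, let $b(1+\cdot)$ be the quantile function of a probability measure whose support is a compact interval and which has an atom at every $c_\alpha$. Plateaus are subdivided if centers coincide.

For each $\alpha$ pick $t_\alpha\in T_\alpha$ and a small $d_0>0$, and put $d_l:=7^ld_0$ for $0\le l\le n_\alpha$. Take the piecewise linear function that vanishes up to $t_\alpha$, has the values $\frac32(-1)^lr_\alpha d_l$ at the times $t_\alpha+d_l$, and then returns to zero with slope $\pm2r_\alpha$ and stays there. All its slopes lie in $[-2r_\alpha,2r_\alpha]$. A slight mollification gives $z_\alpha\in C_c^1(T_\alpha)$ such that $|\dot z_\alpha|\le2r_\alpha$, the derivative $\dot z_\alpha$ has at most $n_\alpha+3$ intervals of monotonicity, and
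\begin{equation}\label{eq:zigzag}
(-1)^lz_\alpha(t_\alpha+d_l)>r_\alpha d_l,\qquad l=0,\dots,n_\alpha .
\end{equation}
For $t\ge1$ set
\[
\gamma(t):=\int_1^tb\dd s+\sum_\alpha z_\alpha(t).
\]
Since $\sum n_\alpha r_\alpha<\infty$, the speed $\dot\gamma$ is continuous and has bounded variation.

If $|\lambda-c_\alpha|>2r_\alpha$, then $\dot\gamma-\lambda$ has the sign of $b-\lambda$ on $T_\alpha$. Every other $T_\alpha$ splits into at most $2(n_\alpha+3)$ intervals on which $\dot\gamma-\lambda$ does not change sign. As $b$ is monotone, \eqref{eq:cover} shows that
\begin{equation}\label{eq:pieces}
t\mapsto\gamma(t)-\lambda t\ \text{ has at most $C(1+g(\lambda))$ intervals of monotonicity.}
\end{equation}

\medskip\noindent\emph{Step 3: The solution.} By the Jordan decomposition, $\dot\gamma=(u^-+u^+)/2$ with bounded continuous functions $u^\pm$, where $u^-\ge1$ is nondecreasing and $u^+\le-1$ is nonincreasing. From each point $(t,\gamma(t))$ draw the two backward segments
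\[
\xi^\pm(s;t):=\gamma(t)-(t-s)u^\pm(t),\qquad0\le s\le t .
\]
For $\max\{s,1\}\le t<t'$, the inequality $u^--\dot\gamma\ge1$ gives
\begin{align*}
\xi^-(s;t)-\xi^-(s;t')&=(t-s)\big(u^-(t')-u^-(t)\big)+\int_t^{t'}\big(u^-(t')-\dot\gamma(\tau)\big)\dd\tau\\
&\ge(t-s)\big(u^-(t')-u^-(t)\big)+(t'-t),
\end{align*}
and a symmetric inequality holds for $\xi^+$. Add the segments joining $(1,0)$ to $(0,x)$ for $-u^-(1)<x<-u^+(1)$. By these inequalities and continuity, the segments cover every point of the half-plane off the curve exactly once.

Define $u$ on each segment as the speed of that segment. The same inequalities show that $u$ is locally Lipschitz off the curve, and that $u_0:=u(0,\cdot)$ is bounded, nonincreasing and $1$-Lipschitz. Off the curve, $u$ solves the Burgers equation. Its traces $u^->u^+$ on the curve satisfy the Rankine--Hugoniot condition. So $u$ is the entropy solution.

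\medskip\noindent\emph{Step 4: The upper bound.} Let $g(\lambda)<\infty$ and $\inf u_0<k<\sup u_0$. Up to a null set, $\{u>k\}$ is the region to the left of a curve that starts at $\sup\{x:u_0(x)>k\}$, follows a segment until it meets $\gamma$, and then follows $\gamma$. By \eqref{eq:pieces}, $\ind{\{u^\lambda>k\}}$ is therefore a sum of at most $C(1+g(\lambda))$ indicator functions of sets
\[
E=\{(t,y):t_1\le t<t_2,\ y<Y(t)\},\qquad Y\text{ monotone}.
\]
If $Y$ is nondecreasing, then $\ind E+\ind{\{t\ge t_2\}}$ is monotone. If $Y$ is nonincreasing, then $\ind E+\ind{\{t<t_1\}}$ is monotone. In both cases $\MVar(\ind E)\le2$. We approximate $u^\lambda=\inf u_0+\int_{\inf u_0}^{\sup u_0}\ind{\{u^\lambda>k\}}\dd k$ by Riemann sums and apply Lemma~\ref{lem:lsc}. This gives $M(\lambda)\le CV(1+g(\lambda))$.

\medskip\noindent\emph{Step 5: The lower bound.} For $t>1$ we have $u\ge1$ to the left of $\gamma$ and $u\le-1$ to the right. Thus $M(\lambda)\ge2$ by \eqref{eq:line}. Let $|\lambda-c_\alpha|\le r_\alpha$, and put $y_\alpha:=\int_1^{t_\alpha}b\dd s-\lambda t_\alpha$. At the time $t=t_\alpha+d_l$,
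\[
\gamma(t)-\lambda t-y_\alpha=(c_\alpha-\lambda)d_l+z_\alpha(t_\alpha+d_l)
\]
has the sign $(-1)^l$ by \eqref{eq:zigzag}. Hence $(-1)^lu^\lambda\ge1$ near $(t_\alpha+d_l,y_\alpha)$, and \eqref{eq:line} gives $M(\lambda)\ge2n_\alpha$. By \eqref{eq:cover}, $M(\lambda)\ge\max\{2,g(\lambda)\}$.

Finally, a bounded $G_\delta$ null set is the intersection of a decreasing sequence of bounded open sets $O_j$ of measure at most $2^{-j}$. The function $g=\sum_j\ind{O_j}$ is admissible and is infinite exactly on this set. The other implication is Corollary~\ref{cor:exceptional}.
\end{proof}

\subsection{The sine test case}

The original frame can be exceptional for smooth periodic data arbitrarily close to the benchmark $-\sin(\pi x)$ used in \cite{LS}.

\begin{proposition}
There is a smooth $2$-periodic function $\psi$ such that, for all small $\eps>0$, the entropy solution with data $u_0=-\sin(\pi x)+\eps\psi'(x)$ is not in $BMV((0,\frac12)\times(-1,1))$. No sequence of EVNNs with bounded estimated M-variation converges to it in $L^1$ on this rectangle.
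\end{proposition}

\begin{proof}
Let $\psi$ vanish near $-\frac12$, and let $\psi(\frac12+z)=e^{-1/z^2}\sin(1/z)$ for small $z\ne0$. It has critical points $y_j\nearrow\frac12$ with $\sgn\psi(y_j)=(-1)^j$. The times $t_j:=y_j/\sin(\pi y_j)$ increase to $\frac12$. By the Lax--Oleinik formula, $u(t,x)=(x-y)/t$, where $y$ minimizes
\[
\Psi(y)=\frac{\cos\pi y}{\pi}+\eps\psi(y)+\frac{(x-y)^2}{2t},
\]
and $u$ is continuous wherever the minimizer is unique.

Let $x=0$. For $(\eps,t)=(0,\frac12)$ the minimizers are $\pm\frac12$, and $\Psi''(\pm\frac12)=2$. So for $(\eps,t)$ near $(0,\frac12)$, all minimizers lie in two fixed intervals around $\pm\frac12$ on which $\Psi$ is strictly convex. For $t=t_j$ with $j$ large, the critical points in these intervals are $\pm y_j$, and $\Psi(y_j)-\Psi(-y_j)=\eps\psi(y_j)$. Thus $u$ is continuous at $(t_j,0)$, with value $(-1)^j\sin(\pi y_j)$. By \eqref{eq:line}, the M-variation is infinite. An $L^1$-convergent sequence of EVNNs with bounded $\EMVar$ is uniformly bounded, so the last claim follows from Lemma~\ref{lem:lsc}.
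\end{proof}

\subsection{Two space dimensions}

In two space dimensions there are $BMV$ data for which no choice of frames works. This also limits the learnable bases of monotonicity suggested in \cite{LS}.

\begin{proposition}
There is $u_0\in BMV(\R^2)$ such that the entropy solution of $\partial_tu+\partial_{x_1}(u^2/2)=0$ in two space dimensions has the following property. For no $T>0$ does it agree almost everywhere on $(0,T)\times(-1,1)^2$ with a finite sum of bounded functions, each monotone in its own linear coordinates on $\R^3$.
\end{proposition}

\begin{proof}
Let $f(z)=z\sin(z^{-1/2})$ on $(0,\pi^{-2})$ and $f=0$ elsewhere. Then $f$ has bounded variation, $|f(z)|\le|z|$, and $\TV(f;(0,r))\ge c\sqrt r$ for small $r$. The datum $u_0=f(x_2)-\sgn x_1$ belongs to $BMV(\R^2)$, and the entropy solution is
\[
u(t,x_1,x_2)=f(x_2)-\sgn\big(x_1-tf(x_2)\big).
\]
Let $0<t_0<\min\{T,1\}$ and $K_r:=(t_0-r,t_0+r)\times(-r,r)^2$ with $r$ small. The part of the shock surface in $K_r$ has area at least $2rt_0\TV(f;(0,r))$, and the jump has size $2$. Hence $|Du|(K_r)\ge c\,t_0\,r^{3/2}$. By \eqref{eq:cube}, a sum as in the statement would satisfy $|Du|(K_r)\le Cr^2$. This is impossible as $r\to0$.
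\end{proof}

\end{document}
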